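\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE\bf Monotone Galerkin Bounds for Infinite-Horizon Linear Quadratic Problems in Model Predictive Control -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muehlebach and D'Andrea analyzed two Galerkin approximations of a constrained infinite-horizon linear quadratic problem. They assume that the span of the first $s$ basis functions is invariant under differentiation, and that the approximate constraint sets are closed, convex, and consistent with one another and with the original constraints. Their main theorem states that the cost of the first approximation, once finite, is an upper bound that decreases with $s$, that its optimizers converge strongly, and that the cost of the second approximation is a lower bound that increases with $s$. This note gives a short, self-contained proof of the whole theorem. The main observation is that the equality constraints of the second approximation form a triangular system, so that truncation preserves feasibility. Neither duality nor an auxiliary optimization problem is needed.
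\end{abstract}

\section{Introduction}
An infinite prediction horizon can be retained in model predictive control by expanding states and inputs in decaying basis functions, \cite{acc}. In \cite{cdc,notes16}, Muehlebach and D'Andrea pair this approximation with a second one, so that the true optimal cost is enclosed between two monotone sequences, \cite[Thm.~3.1]{notes16}. The longest part of their proof concerns the monotonicity of the lower bounds. It uses strong duality, dual maximizers, the adjoint equations, and convex conjugation. A separate matrix computation gives the comparison with the true cost.

The closest later work is \cite[Secs.~2, 5, 6]{notes18}, where the same authors give a primal description for a particular approximation of polyhedral constraints, also allowing finite horizons and terminal costs. They build relaxed constraint sets in $L^2$ from test functions, sketch ten properties of the sets involved (closedness and convexity, nesting, invariance under projection), and identify the relaxed infinite dimensional problem with a finite dimensional one. The idea that orthogonal projection respects the tested dynamics is theirs, see \cite[Prop.~3.4]{notes16} and \cite[Property~C5]{notes18}.

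Here we prove the theorem of \cite{notes16} under its original assumptions, which are not restricted to polyhedra. A single formula shows that the $i$th equality constraint of the second approximation involves only the first $i$ coefficients of the trajectories. Both assertions about the lower bounds then follow at once by discarding coefficients. This removes the dual problem of \cite{notes16}, and also the relaxed sets of \cite{notes18}, their closedness proofs, and the passage back to finite dimensions. Formulas of this kind, which turn linear dynamics into a recursion for expansion coefficients, are classical for Laguerre and related bases, \cite{nurges,ohta}. For the upper bounds we keep the ideas of \cite{acc,notes16}, namely exact dynamics and a midpoint estimate, and prove them directly. No result of these papers is assumed.

\section{Problem Formulation}\label{Sec:Form}
Let $L^2_q:=L^2([0,\infty);\R^q)$, with norm $\|\cdot\|$. For a pair $z=(x,u)\in L^2_n\times L^2_m$ we write $\|z\|^2:=\|x\|^2+\|u\|^2$. The underlying problem is
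\begin{equation}\label{eq:orig}
\begin{split}
J_\infty:=\inf\ &\tfrac12\|z\|^2\\
\text{s.t. }&\dot x(t)=Ax(t)+Bu(t),\quad x(t)\in\X,\quad u(t)\in\U,\quad \forall t\ge0,\\
&x(0)=x_0,\quad x,\dot x\in L^2_n,\quad u\in L^2_m.
\end{split}
\end{equation}
State trajectories are locally absolutely continuous, and $\X\subset\R^n$, $\U\subset\R^m$ are closed convex sets that contain the origin. As in \cite{notes16}, $J_\infty$ is taken to be finite. The further assumption made there, that \eqref{eq:orig} has a unique minimizer, will not be needed.

The basis functions $\tau_1,\tau_2,\ldots\in L^2_1$ satisfy the following.
\begin{itemize}
\item[A1)] They are orthonormal.
\item[A2)] For each $s\geq1$, the vector $\tau^s:=(\tau_1,\dots,\tau_s)$ solves $\dot\tau^s=M_s\tau^s$ for some Hurwitz matrix $M_s\in\R^{s\times s}$.
\end{itemize}
From A2) we use only the last row of the equation for $s=i$, which reads
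\begin{equation}\label{eq:tau}
\dot\tau_i=\sum_{j=1}^{i}m_{ij}\tau_j,\qquad i\ge1,
\end{equation}
with real constants $m_{ij}$. The coefficients and the truncations of a function $f\in L^2_q$ are
\[
\hat f_i:=\int_0^\infty\tau_i f\dt\in\R^q,\qquad P_sf:=\sum_{i=1}^s\tau_i\hat f_i .
\]
Thus $P_s$ is the orthogonal projection onto the space $V^s_q$ of functions whose components are spanned by $\tau_1,\dots,\tau_s$. It leaves the first $s$ coefficients unchanged and does not increase the norm.

\subsection{Resulting optimization problems}
Both approximations are posed over $z=(x,u)\in V_n^s\times V_m^s$, with constraint sets $\X^s,\tilde\X^s\subset V^s_n$ and $\U^s,\tilde\U^s\subset V^s_m$.\footnote{In \cite{notes16} these are sets of coefficient vectors. We identify a coefficient vector with the function it represents, which is a linear isometry by A1). The map $i_s$ of \cite{notes16} then becomes the inclusion $V_q^s\subset V_q^{s+1}$, and the maps $\pi^s$ and $\pi_s$ both become $P_s$. The equality constraints are those of \cite{notes16}, written out one basis function at a time.} Each assumption below is stated for the state and is imposed on the input in the same way. The first approximation is
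\begin{equation}\label{eq:upper}
\begin{split}
J_s:=\inf\ &\tfrac12\|z\|^2\\
\text{s.t. }&\int_0^\infty\tau_i\,(Ax+Bu-\dot x)\dt=0,\quad i=1,\dots,s,\\
&x(0)=x_0,\quad x\in\X^s,\quad u\in\U^s,
\end{split}
\end{equation}
with the assumptions
\begin{itemize}
\item[B0)] $\X^s$ is a closed convex set;
\item[B1)] $\X^s\subset\X^{s+1}$;
\item[B2)] every $x\in\X^s$ takes all its values in $\X$.
\end{itemize}
The second approximation merges the dynamics and the initial condition into the residuals
\[
R_i(z):=\int_0^\infty\tau_i\,(Ax+Bu-\dot x)\dt-\tau_i(0)\,\bigl(x(0)-x_0\bigr),
\]
which are defined whenever $x,\dot x\in L^2_n$ and $u\in L^2_m$. It is given by
\begin{equation}\label{eq:lower}
\begin{split}
\tilde J_s:=\inf\ &\tfrac12\|z\|^2\\
\text{s.t. }&R_1(z)=\dots=R_s(z)=0,\quad x\in\tilde\X^s,\quad u\in\tilde\U^s,
\end{split}
\end{equation}
with the assumptions
\begin{itemize}
\item[C0)] $\tilde\X^s$ is a closed convex set;
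\item[C1)] $P_sx\in\tilde\X^s$ for every $x\in\tilde\X^{s+1}$;
\item[C2)] $P_sx\in\tilde\X^s$ for every $x\in L^2_n$ that takes all its values in $\X$.
\end{itemize}
We denote the feasible sets of \eqref{eq:orig}, \eqref{eq:upper}, and \eqref{eq:lower} by $F_\infty$, $F_s$, and $\tilde F_s$, and set $\inf\emptyset:=\infty$. Monotonicity is understood in the non-strict sense.

\section{Main results}
The statement to be proved is \cite[Thm.~3.1]{notes16}.

\begin{theorem}[Muehlebach and D'Andrea]\label{Thm:Main}
In the setting of Sec.~\ref{Sec:Form} the following holds.\\
1) Assume B0)--B2) and $J_{N_0}<\infty$ for some $N_0$. Then $(J_s)_{s\ge N_0}$ is decreasing and convergent, and $J_s\ge J_\infty$. The optimal states and inputs of \eqref{eq:upper} converge strongly in $L^2_n$ and $L^2_m$ as $s\to\infty$.\\
2) Assume C0)--C2). Then $(\tilde J_s)_{s\ge1}$ is increasing and convergent, and $\tilde J_s\le J_\infty$.
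\end{theorem}

Part 1) is covered by Props.~\ref{Prop:Upper} and \ref{Prop:Strong}, and part 2) by Prop.~\ref{Prop:Lower}. We begin with the costs of the first approximation.

\begin{proposition}\label{Prop:Upper}
Under B1) and B2), $F_s\subset F_{s+1}\subset F_\infty$, and hence $J_s\ge J_{s+1}\ge J_\infty$, for all $s\geq1$. In particular, $J_s$ has a finite limit if some $J_{N_0}$ is finite.
\end{proposition}
\begin{proof}
For $(x,u)\in V_n^s\times V_m^s$, the function $Ax+Bu-\dot x$ lies in $V_n^s$ by \eqref{eq:tau}. It therefore vanishes identically if and only if its first $s$ coefficients vanish. Consequently
\[
F_s=\{(x,u)\in\X^s\times\U^s:\ \dot x=Ax+Bu,\ x(0)=x_0\},
\]
and the two inclusions follow from B1) and B2), respectively.
\end{proof}

Convergence of the optimizers comes from the parallelogram law, as in the textbook construction of the element of least norm in a convex set, \cite[Thm.~4.10]{rudin}.

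\begin{proposition}\label{Prop:Strong}
Assume B0)--B2) and $J_{N_0}<\infty$. Then \eqref{eq:upper} has a unique minimizer $z^s$ for each $s\ge N_0$, and $z^s$ converges strongly in $L^2_n\times L^2_m$.
\end{proposition}
\begin{proof}
For $s\ge N_0$ the set $F_s\supset F_{N_0}$ is nonempty, and by B0) it is a closed convex subset of a finite dimensional space. It thus contains an element $z^s$ of least norm. For $r\ge s$, both $z^s$ and $z^r$ belong to $F_r$, and so does their midpoint. Hence
\begin{equation}\label{eq:cauchy}
\|z^s-z^r\|^2=2\|z^s\|^2+2\|z^r\|^2-4\Bigl\|\frac{z^s+z^r}{2}\Bigr\|^2\le 4J_s+4J_r-8J_r=4(J_s-J_r).
\end{equation}
Applied to two minimizers with $r=s$, this gives uniqueness. Since $J_s$ converges, it also shows that $(z^s)$ is a Cauchy sequence, which converges because $L^2_n\times L^2_m$ is complete.\footnote{In \cite{notes16}, the estimate \eqref{eq:cauchy} is stated for $r=s+1$ only. That case alone does not yield the Cauchy property, which is why we allow any $r\ge s$.}
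\end{proof}

We turn to the second approximation, for which monotonicity and the bound by $J_\infty$ are obtained together.

\begin{proposition}\label{Prop:Lower}
Under C1) and C2), $\tilde J_s\le\min\{\tilde J_{s+1},J_\infty\}$ for all $s\ge1$. In particular, $\tilde J_s$ has a finite limit.
\end{proposition}
\begin{proof}
Let $x,\dot x\in L^2_n$ and $u\in L^2_m$. The function $\tau_ix$ and its derivative are integrable by the Cauchy--Schwarz inequality, so $\tau_i(t)x(t)\to0$ as $t\to\infty$. Integration by parts gives $-\int_0^\infty\tau_i\dot x\dt=\tau_i(0)x(0)+\int_0^\infty\dot\tau_ix\dt$. The value $x(0)$ therefore cancels from $R_i$, and \eqref{eq:tau} leaves
\begin{equation}\label{eq:key}
R_i(x,u)=A\hat x_i+B\hat u_i+\sum_{j=1}^im_{ij}\hat x_j+\tau_i(0)\,x_0 .
\end{equation}
No coefficient of index larger than $i$ appears on the right-hand side.

Now take any $z\in\tilde F_{s+1}\cup F_\infty$. In both cases $R_i(z)=0$ for $i\le s$, and so $R_i(P_sz)=0$ for $i\le s$ by \eqref{eq:key}. Moreover $P_sz\in\tilde\X^s\times\tilde\U^s$, by C1) in the first case and by C2) in the second. Thus $P_sz\in\tilde F_s$, and
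\[
\tilde J_s\le\tfrac12\|P_sz\|^2\le\tfrac12\|z\|^2 .
\]
Taking the infimum over $z$ proves the inequality. The sequence $\tilde J_s$ is then increasing and bounded by $J_\infty<\infty$, so it converges.
\end{proof}

This completes the proof of Thm.~\ref{Thm:Main}.

\section{Conclusion}
The theorem rests on the invariance of the spaces $V^s_q$ under differentiation, one integration by parts, and the parallelogram law. If the index $i$ in \eqref{eq:key} is read as a discrete time, then $s$ is a horizon, and the lower bounds increase for a familiar reason: a feasible sequence that is cut short remains feasible and costs no more. This argument does not use Assumption C0), so part 2) also holds for sets that are neither closed nor convex. Whether the two limits coincide is a separate question, which is not part of the theorem and is considered under additional assumptions in \cite[Prop.~3.6]{notes16}.

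\begin{thebibliography}{9}

\bibitem{cdc}
M.~Muehlebach and R.~D'Andrea.
Approximation of continuous-time infinite-horizon optimal control problems arising in model predictive control.
\emph{Proceedings of the IEEE Conference on Decision and Control}, 2016.

\bibitem{notes16}
M.~Muehlebach and R.~D'Andrea.
Approximation of continuous-time infinite-horizon optimal control problems arising in model predictive control -- supplementary notes.
arXiv:1608.08823, 2016.

\bibitem{acc}
M.~Muehlebach and R.~D'Andrea.
Parametrized infinite-horizon model predictive control for linear time-invariant systems with input and state constraints.
\emph{Proceedings of the American Control Conference}, pages 2669--2674, 2016.

\bibitem{notes18}
M.~Muehlebach and R.~D'Andrea.
On the approximation of constrained linear quadratic regulator problems and their application to model predictive control -- supplementary notes.
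arXiv:1803.05510, 2018.

\bibitem{nurges}
Yu.~Nurges and Yu.~Yaksoo.
Laguerre's state equations for a multidimensional digital systems.
\emph{Automation and Remote Control}, 42(12):1601--1603, 1981.

\bibitem{ohta}
Y.~Ohta and P.~Rapisarda.
System transformation induced by generalized orthonormal basis functions preserves dissipativity.
\emph{Proceedings of the International Symposium on Mathematical Theory of Networks and Systems}, 2018.

\bibitem{rudin}
W.~Rudin.
\emph{Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

\end{thebibliography}

\end{document}
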